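# INFERENCE IN NONPARAMETRIC INSTRUMENTAL VARIABLES WHEN THE LIMIT DISTRIBUTION IS DEGENERATE

Claude

*Autonomous unpublished manuscript*

Santos (2012) tests whether some element of the identified set of a nonparametric instrumental variables model satisfies a restriction. For an infinite-dimensional affine restriction with a solution in the interior of the parameter space, we show that the weak limit of his statistic is generically a point mass at zero. His bootstrap can then reject a true null with probability tending to one. We replace the weak limit by a Gaussian approximation that holds in Kolmogorov distance, at a polynomial rate, for every closed convex restriction. It requires weight functions of analytic type, exponential moments, a conditional variance bounded away from zero, and sufficient smoothness. It does not require identification, instrument relevance, or nondegeneracy. Under the same conditions, and for affine restrictions with an interior solution, a new bootstrap test has pointwise asymptotic size exactly $\alpha$ if either the limit has mass below $1-\alpha$ at zero or link and source conditions hold. The second case includes partially identified, mildly or severely ill-posed designs with a degenerate limit. No estimator of the null distribution is consistent in Kolmogorov distance for all designs.

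KEYWORDS: Instrumental variables, partial identification, degenerate limit, Gaussian approximation, bootstrap.

## 1. INTRODUCTION

INSTRUMENTS OFTEN FAIL to determine the function $\theta_0$ in the model

$$Y=\theta_0(X)+\varepsilon,\qquad E[\varepsilon\mid Z]=0. \tag{1}$$

Santos (2012) therefore proposed testing

$$H_0:\Theta_0\cap R\neq\emptyset, \tag{2}$$

where $\Theta_0$ collects the solutions of (1) in a Sobolev ball $\Theta$, and $R$ collects the functions with a conjectured property. His statistic $I_n$ minimizes over $\Theta\cap R$ the largest of a continuum of squared sample moments. He showed that $I_n$ converges weakly to a variable $I_\infty$. He also showed that a bootstrap test has asymptotically exact size, provided the distribution function of $I_\infty$ is continuous and strictly increasing at the relevant quantile.

That proviso is restrictive. Suppose $R$ is affine and infinite dimensional, as it is when one builds a confidence interval for $\theta_0(x_0)$, and suppose that a solution lies in the interior of $\Theta$. Then $I_\infty=0$ for a residual set of continuous densities of $(X,Z)$, whatever the number of instruments. The limit is also zero in the simulation design of Santos (2012). In such cases weak convergence does not determine the size of the test. We exhibit a design in which $I_n=\exp(-n^{1/5+o_p(1)})$ and his test, with admissible tuning parameters, rejects a true null with probability tending to one.

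In this paper we obtain the distribution of the same statistic at its own scale. Our first theorem bounds by $Cn^{-c}$ the Kolmogorov distance between $I_n$ and a Gaussian counterpart. The bound is uniform over closed convex restrictions and over null and alternative distributions. It assumes weights of analytic type, exponential moments, a conditional variance bounded away from zero, and sufficient smoothness. These conditions are stronger than those of Santos (2012), but they do not concern identification or the shape of the limit.

Our second theorem treats affine restrictions with an interior solution, under the same conditions. It gives one bootstrap that estimates $I_\infty$ consistently and, under link and source conditions, also estimates the law of $I_n$ in Kolmogorov distance. The resulting test is thus exact both where the limit is nondegenerate and in a class of designs where it vanishes. We show that no method achieves Kolmogorov consistency without some further condition.

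The closest work is Loh (2026), who extends the limits of Santos (2012) and Hong (2017) to general minimax statistics. He proves that a re-optimization bootstrap estimates the weak limit. Under a uniform minorant condition, he obtains uniform size control by adding a small constant to the critical value. These results describe $I_n$ up to an additive $o_p(1)$, and a critical value with an added constant has limiting rejection probability zero when $I_\infty=0$. Zhu (2020) controls size uniformly for convex restrictions. Chernozhukov, Newey, and Santos (2023) give additive strong approximations for sieve GMM statistics. Breunig and Chen (2024) and Ai, Chen, and Wu (2027) obtain optimal separation rates for other statistics, using Bonferroni critical values. The connection between dense range and degeneracy is a form of the local just identification of Chen and Santos (2018). We are not aware of an earlier approximation to the law of $I_n$ when its limit is degenerate.

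Combining a coupling with anti-concentration, with no limit law, follows Chernozhukov, Chetverikov, and Kato (2014). For min-max statistics, see Belloni, Bugni, and Chernozhukov (2018) and Peccati and Turchi (2021). We use the coupling of Zhai (2018) and, as he does, the Gaussian perimeter bound of Ball (1993). What makes the degenerate case tractable is that we measure errors in the space of moments, where the acceptance region is convex, and not on the scale of the statistic.

Section 2 describes the degeneracy. Section 3 contains the Gaussian approximation, the bootstrap, and two negative results. Section 4 concludes, and the Appendix contains the proofs.

## 2. DEGENERACY OF THE LIMIT

### 2.1. *The Statistic*

We observe an i.i.d. sample of $(Y,X,Z)\sim P$ with $E[Y^2]<\infty$, and write $P_n$ for the empirical measure. Let $\mathbb H\subseteq\mathbb H_0$ be separable Hilbert spaces of measurable functions of $X$, with norms $\|\cdot\|_s$ and $\|\cdot\|_0$. Throughout, $M\ge1$ is a constant.

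**ASSUMPTION 2.1:** (i) $\|\theta\|_\infty\le M\|\theta\|_0$ *for all* $\theta\in\mathbb H_0$. (ii) *The $j$th singular value of the inclusion* $\mathbb H\to\mathbb H_0$ *is at most* $Mj^{-\beta}$, *where* $\beta>3/4$.

For Sobolev spaces of orders $s>s_0>d_x/2$ on a bounded Lipschitz domain in $\mathbf R^{d_x}$, one can take $\beta=(s-s_0)/d_x$ (Edmunds and Triebel (1996)). Assumption 2.1 can therefore be met when $s>5d_x/4$.

Let $\Theta=\{\theta\in\mathbb H:\|\theta\|_s\le B\}$ and $\Theta_0=\{\theta\in\Theta:E[Y-\theta(X)\mid Z]=0\}$. The set $R\subseteq\mathbb H$ is closed and convex and meets $\Theta$. Then $\Theta\cap R$ is compact under $\|\cdot\|_0$. We denote by $\mathbb D$ the closed linear span of $R-R$.

The weight $w$ is continuous on a compact set $T\times\mathcal Z$, where $Z\in\mathcal Z$, and $|w|\le M$. As in Bierens (1990), we require that any $g\in L^2(Z)$ with $E[g(Z)w(t,Z)]=0$ for all $t$ be zero. The statistic is $I_n=S_n^2$, where

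$$S_n=\min_{\theta\in\Theta\cap R}\big\|\sqrt n\,P_n[(Y-\theta(X))w(\cdot,Z)]\big\|_\infty . \tag{3}$$

We say that the *interior null* holds if $R$ is affine and $\Theta_0\cap R$ contains some $\theta_0$ with $\|\theta_0\|_s<B$. This is the leading case in Santos (2012, Example 3.1), and there he allows the sieves to be the full spaces, as in (3).

Define $\Upsilon h=E[h(X)\mid Z]$ and $Ah=E[h(X)w(\cdot,Z)]$, and let $V$ be the closure of $A\mathbb D$ in $C(T)$. Let $G(\theta)\in C(T)$ be the centered Gaussian process with the covariances of the functions $(Y-\theta(X))w(t,Z)$. Under the interior null, the limit in Santos (2012, Theorem 3.1) is $I_\infty=S_\infty^2$, where

$$S_\infty=\min_{\theta\in\Theta_0\cap R}\ \inf_{v\in V}\|G(\theta)-v\|_\infty . \tag{4}$$

### 2.2. *When the Limit Vanishes*

For a finite signed measure $\mu$ on $T$, let $g_\mu=\int w(t,\cdot)\,d\mu(t)$.

**LEMMA 2.1:** (i) *Under the interior null, $I_\infty=0$ almost surely if*

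$$E[g_\mu(Z)h(X)]=0\ \text{ for all }h\in\mathbb D\quad\text{implies}\quad g_\mu(Z)=0\ \text{ a.s.} \tag{5}$$

(ii) *Let $X$ and $Z$ take values in cubes of any dimensions, and let $\mathbb D$ be an infinite-dimensional space of continuous functions. Among continuous densities of $(X,Z)$, with the supremum norm, those satisfying* (5) *contain a dense $G_\delta$ set.*

In the simulation design of Santos (2012), $(X,Z)$ has a Gaussian copula with nonzero correlation and $\mathbb D=\{h:h(0)=0\}$. This space is dense in $L^2(X)$, and $E[g(Z)\mid X]=0$ forces $g=0$. Hence (5) holds there.

## 3. TEST STATISTIC

### 3.1. *Definitions and Assumptions*

Let $\mathcal Q_1,\mathcal Q_2,\dots$ be known finite-dimensional spaces of continuous functions on $\mathcal Z$. Write $k_\ell$ for the dimension of $\mathcal Q_\ell$ and $\Pi_\ell$ for the projection onto it in $L^2(Z)$.

**ASSUMPTION 3.1:** *For some $d\ge1$ and $b\ge1/2$, and for all $\ell$, we have $\ell^d/M\le k_\ell\le M\ell^d$ and the following.*

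(i) $\sup_t\|w(t,\cdot)-\Pi_\ell w(t,\cdot)\|_{L^2}\le Me^{-\ell/M}$.

(ii) *Every $q\in\mathcal Q_\ell$ equals $g_\mu$ for some $\mu$ of total variation at most* $(2\ell)^{M\ell}\|q\|_{L^2}$.

(iii) *Every $q\in\mathcal Q_\ell$ satisfies* $\|q\|_\infty\le Mk_\ell^{\,b}\|q\|_{L^2}$.

**ASSUMPTION 3.2:** $E[e^{|Y|/M}\mid Z]\le M$ *and* $\operatorname{Var}(Y\mid X,Z)\ge1/M$.

**ASSUMPTION 3.3:** *The singular values of $\Upsilon:\mathbb D\to L^2(Z)$ are bounded by a nonincreasing sequence $\sigma_j$ such that, for some $0<\tau<2/(5+4b)$,*
$$\kappa_n\equiv\min\{j:n\sigma_j^2\le j\}\le Mn^\tau .$$

Assumption 3.3 bounds the singular values only from above, so the instrument may be arbitrarily weak. It holds automatically when $\beta>b+1/4$. Indeed, $\Upsilon$ is Hilbert–Schmidt on $\mathbb H_0$ by Assumption 2.1(i), so we may take $\sigma_j$ proportional to $j^{-\beta-1/2}$.

**EXAMPLE 3.1—Exponential Weights:** Let $\mathcal Z=[0,1]^d$. Assumption 3.1 holds in each of the following cases.

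(a) The weight is $w(t,z)=e^{t'z}$ with $T=[-1,1]^d$, and the density of $Z$ exceeds a positive multiple of $\prod_i\{z_i(1-z_i)\}^p$ for some $p\ge0$. Here $\mathcal Q_\ell$ is spanned by $e^{j'z/\ell}$ for $j\in\{0,\dots,\ell\}^d$, and $b=1+p$.

(b) The weight is $w(t,z)=\exp\{\sum_i(t_{1i}\cos2\pi z_i+t_{2i}\sin2\pi z_i)\}$ with $T=[-1,1]^{2d}$, and the density of $Z$ is bounded away from zero. Here $\mathcal Q_\ell$ consists of the trigonometric polynomials of degree at most $\ell$ in each coordinate, and $b=1/2$. Assumption 3.3 is then automatic.

### 3.2. *Distribution of the Statistic*

Let $I_n^G=(S_n^G)^2$, where

$$S_n^G=\min_{\theta\in\Theta\cap R}\big\|G(\theta)+\sqrt n\,E[(Y-\theta(X))w(\cdot,Z)]\big\|_\infty .$$

**THEOREM 3.1:** *Let Assumptions* 2.1 *and* 3.1–3.3 *hold. There are $C,c>0$, depending only on $(B,M,\beta,b,d,\tau)$, such that*

$$\sup_x\big|P(I_n\le x)-P(I_n^G\le x)\big|+\sup_xP(I_n=x)\le Cn^{-c}.$$

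Kolmogorov distance is invariant under increasing transformations. The theorem therefore remains informative however fast $I_n$ tends to zero. It does not assume the null hypothesis. It also applies to linear sieves, since the intersection of $R$ with a sieve space is again closed and convex.

The next result shows how small $I_n$ is in a mildly ill-posed, just identified design.

**PROPOSITION 3.1:** *Let Assumptions* 2.1 *and* 3.1–3.3 *hold with $\sigma_j=Mj^{-r}$, and let the interior null hold. Suppose that, for every $\ell$, the map $\Pi_\ell\Upsilon:\mathbb D\to\mathcal Q_\ell$ is onto, with smallest singular value at least $k_\ell^{-r}/M$. Then*

$$\frac{\log\log(1/I_n)}{\log n}\xrightarrow{p}\frac1{d(2r+1)} .$$

In these designs, any critical value bounded below by a power of $1/n$ has limiting rejection probability zero under the null.

### 3.3. *Bootstrap Critical Values*

From now on $R$ is affine. The limit (4) lets the local parameter range over all of $\mathbb D$. In a finite sample the norm bound limits that range, and a bootstrap for the degenerate case has to reproduce this constraint.

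Let $L_n=\max\{2,\log\log n\}$. Let $\mathbf P_\ell$ be the projection in $\mathbf R^n$ onto $\{(q(Z_i))_{i\le n}:q\in\mathcal Q_\ell\}$. In the spirit of Chernozhukov, Hong, and Tamer (2007), we estimate $\Theta_0\cap R$ by the set $\hat\Theta$ of all $u\in\Theta\cap R$ such that

$$\big|\mathbf P_\ell(Y_i-u(X_i))_{i\le n}\big|^2\le k_\ell\log^2(\ell+L_n)\quad\text{for all }\ell\in\{1,2,4,\dots\},\ \ell\le n .$$

With independent standard normal multipliers $\omega_i$, define

$$G_n^*(u)=\frac1{\sqrt n}\sum_{i=1}^n\omega_i\big\{(Y_i-u(X_i))w(\cdot,Z_i)-P_n[(Y-u(X))w(\cdot,Z)]\big\}.$$

Also define $\hat Ah=P_n[h(X)w(\cdot,Z)]$ and

$$\psi(L)=L^{-3d/4}e^{-\sqrt{\log L}},\qquad \delta_n(x)=\psi\big(\max\{\log(1/x),L_n\}\big).$$

Let $S_n^*$ be the infimum of those $x>0$ for which some $u\in\hat\Theta$ and $h\in\mathbb D$ satisfy

$$\|G_n^*(u)-\sqrt n\hat Ah\|_\infty\le x,\qquad \|u\|_s^2+\|h\|_s^2\le B^2,\qquad \|h\|_0\le\delta_n(x). \tag{6}$$

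For fixed $x$, (6) is a convex feasibility problem. Its last constraint prevents the bootstrap from exploiting estimation error in $\hat A$.

Put $I_n^*=(S_n^*)^2$, and write $P^*$ for probability given the data. Let $\hat c_{1-\alpha}$ be the $1-\alpha$ quantile of $I_n^*$ under $P^*$. *The test rejects if $\hat\Theta$ is empty or $I_n>\hat c_{1-\alpha}$.* It uses no knowledge of the degree of ill-posedness or of whether $I_\infty$ is degenerate.

Let $\mathcal N=\{h\in\mathbb D:\Upsilon h=0\}$, and let $\mathcal N^\perp$ be its orthogonal complement in $\mathbb D$. For $h\in\mathcal N^\perp$, put

$$[h]=\|h\|_0+|\langle\theta_0,h\rangle_s| .$$

This does not depend on the choice of $\theta_0\in\Theta_0\cap R$.

**ASSUMPTION 3.4:** *The sequence in Assumption* 3.3 *satisfies $\sigma_j\ge\exp(-Mj^M)$. For some $\gamma>3/4$, all $\ell$, and all $h\in\mathcal N^\perp$,*

$$[h]\le Mk_\ell^{-\gamma}\big\{\|h\|_s+\|\Pi_\ell\Upsilon h\|_{L^2}/\sigma_{k_\ell}\big\}.$$

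The bound on $\|h\|_0$ is a link condition of the type used by Hall and Horowitz (2005) and Chen and Reiss (2011). The bound on the inner product is a source condition. Neither restricts $\mathcal N$, which may be infinite dimensional.

**THEOREM 3.2:** *Let Assumptions* 2.1 *and* 3.1–3.3 *and the interior null hold.*

(i) *$I_n$ converges weakly to $I_\infty$, and the law of $I_n^*$ under $P^*$ converges weakly in probability to the same limit. The limit has no atom in $(0,\infty)$.*

(ii) *If Assumption* 3.4 *also holds, then*

$$\sup_x\big|P^*(I_n^*\le x)-P(I_n\le x)\big|\xrightarrow{p}0 .$$

The first assertion in (i) is the limit theorem of Santos (2012). Part (ii) holds whether or not that limit is degenerate.

**COROLLARY 3.1:** *Let Assumptions* 2.1 *and* 3.1–3.3 *hold, let $R$ be affine, and let $0<\alpha<1$.*

(i) *Suppose the interior null holds, and that either $P(I_\infty=0)<1-\alpha$ or Assumption* 3.4 *holds. Then the rejection probability tends to $\alpha$. Moreover, with probability tending to one, the test agrees with the infeasible test that compares $I_n$ with its exact $1-\alpha$ quantile under $P$.*

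(ii) *If $\Theta_0\cap R=\emptyset$, the rejection probability tends to one.*

The continuity condition in Santos (2012, Corollary 3.1) implies $P(I_\infty=0)<1-\alpha$. The agreement in (i) carries over to contiguous alternatives, so the feasible and infeasible tests have the same local power.

#### 3.3.1. *Sufficient Conditions*

**EXAMPLE 3.2—Convolution Designs:** Let $X$ be uniform on the circle $[0,1)$, and let $U$ be independent of $X$. Let the instrument be either $Z=X+U$ or $Z=2X+U$, modulo one. In the second case every odd frequency of $\theta_0$ is unidentified. Suppose that the coefficients $\varphi_j=E[e^{-2\pi\mathrm ijU}]$ satisfy one of

$$|\varphi_j|\asymp(1+|j|)^{-a}\quad(a\ge0),\qquad\quad e^{-C|j|^a}\le|\varphi_j|\le Ce^{-c|j|^a}\quad(a>0).$$

These are the mildly and the severely ill-posed cases.

Use the weight of Example 3.1(b). Let $\mathbb H$ and $\mathbb H_0$ be periodic Sobolev spaces of orders $s$ and $s-\beta>1/2$, with $\beta>3/4$ and norms diagonal in the Fourier basis. Let $R$ be either $\mathbb H$ or $\{\theta:\theta(x_0)=y_0\}$. Suppose that Assumption 3.2 and the interior null hold, and that $\theta_0$ has Sobolev smoothness $s+\gamma$ for some $\gamma\in(3/4,\beta]$.

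Then all our assumptions hold and $I_\infty=0$. The test nevertheless has limiting size $\alpha$. In the mildly ill-posed case with $R=\mathbb H$, Proposition 3.1 applies with $r=s+a$.

### 3.4. *Two Negative Results*

Both results use the weight of Example 3.1(b) with $d=1$, and $\Theta\cap R$ is the ball of periodic functions in the Sobolev space of order two on $[0,1]$. In both, $Y$ is standard normal and independent of $(X,Z)$, so the interior null holds with $\theta_0=0$.

**PROPOSITION 3.2:** *Let $X=Z$ be uniform. There are tuning parameters satisfying Assumptions* 2.1, 2.2, *and* 3.1–3.5 *of Santos* (2012) *for which his bootstrap test, at any level, rejects with probability tending to one.*

This does not contradict his Corollary 3.1, whose continuity condition fails. The design belongs to Example 3.2, so our test is exact in it.

**PROPOSITION 3.3:** *Let $\mathbf D$ be the set of continuous periodic densities of $(X,Z)$ on $[0,1]^2$ under which $Z$ is uniform. No sequence of estimators $\hat F_n$ satisfies $\sup_x|\hat F_n(x)-P(I_n\le x)|\xrightarrow{p}0$ at every density in $\mathbf D$.*

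Theorem 3.1 holds uniformly over $\mathbf D$. Thus the Gaussian approximation is valid throughout this class, while its estimation requires some additional condition. We do not claim that Assumption 3.4 is the weakest one.

## 4. CONCLUSION

Under the regularity conditions of Section 3.1, the law of the statistic of Santos (2012) has a Gaussian approximation even when its weak limit is a point mass. For affine restrictions with an interior solution, link and source conditions then yield an asymptotically exact bootstrap test. The size result is pointwise in $P$. Loh (2026) shows that pointwise exactness and uniform validity can be incompatible. We have not studied the bootstrap when the only solution lies on the boundary of $\Theta$, nor its finite-sample performance.

## APPENDIX

### A. *Notation and Definitions*

The constants $C,c>0$ may change from line to line. Through the proof of Theorem 3.1 they depend only on $(B,M,\beta,b,d,\tau)$, and afterwards they may depend on $P$. The Euclidean norm is $|\cdot|$, and $\Lambda_\ell=(2\ell)^{M\ell}$. The vector $q_\ell$ lists an $L^2(Z)$-orthonormal basis of $\mathcal Q_\ell$. When $\ell$ is fixed we write $k=k_\ell$. Probability spaces are enlarged as needed.

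Let $\mathbb F=\mathbf R\times\mathbb H_0$. We identify $f=(a,h)\in\mathbb F$ with the function $aY-h(X)$, and write $\bar\theta=(1,\theta)$. Let $\mathbb G_n=\sqrt n(P_n-P)$, let $\mathbb G$ be the $P$-Brownian bridge, and let $\mathbb G_n^*$ be the centered multiplier process. If $\mathbb X$ is any of these three processes, put

$$\mathbb X(f)=\mathbb X[f\,w(\cdot,Z)]\in C(T),\qquad \mathbb X_\ell f=\mathbb X[f\,q_\ell(Z)]\in\mathbf R^{k}.$$

Thus $G(\theta)=\mathbb G(\bar\theta)$. We write $\|\mathbb X_\ell\|$ for the Hilbert–Schmidt norm and $\Gamma$ for $\mathbb G_\ell$. For $y\in\mathbf R^k$, let $Wy=y'E[q_\ell(Z)w(\cdot,Z)]\in C(T)$.

Assumption 3.1(i) and the bound on $w$ give

$$\|Wy\|_\infty\le M|y|,\qquad \|E[fw]-WE[fq_\ell]\|_\infty\le C\|f\|e^{-\ell/M}. \tag{7}$$

Integrating against the measures in Assumption 3.1(ii) gives, for $g\in L^2(Z)$ and $f\in\mathbb F$,

$$\|\Pi_\ell g\|_{L^2}\le\Lambda_\ell\|E[gw]\|_\infty,\qquad |\Gamma f+\sqrt nE[fq_\ell]|\le\Lambda_\ell\|\mathbb G(f)+\sqrt nE[fw]\|_\infty . \tag{8}$$

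Let $e=Y-E[Y\mid X,Z]$. The vector $\mathbb G[eq_\ell]$ is independent of $\mathbb G$ evaluated at functions of $(X,Z)$. By Assumption 3.2, its covariance is at least $I/M$. Hence we may write

$$\Gamma\bar\theta=N/\sqrt M+\Gamma'\bar\theta\quad\text{for all }\theta,\qquad N\sim N(0,I_k)\text{ independent of }\Gamma'. \tag{9}$$

We use two published results.

**(Z)** (Zhai (2018, Theorem 1.1)) Let $\xi_1,\dots,\xi_n$ be i.i.d. centered vectors in $\mathbf R^p$ with $|\xi_i|\le\zeta$. The quadratic Wasserstein distance between $n^{-1/2}\sum_i\xi_i$ and the centered normal law with the same covariance is at most $5\sqrt p\,\zeta(1+\log n)/\sqrt n$.

**(B)** (Ball (1993); Raič (2019, Proposition 1.1)) A standard normal vector in $\mathbf R^k$ lies within distance $\eta$ of the boundary of a given convex set with probability at most $8k^{1/4}\eta$.

### B. *Proofs*

**PROOF OF LEMMA 2.1:** (i) By the Hahn–Banach theorem and separability, the distance from $G(\theta_0)$ to $V$ is the supremum of $\int G(\theta_0)\,d\mu$ over a countable family of measures that annihilate $V$. Each of these measures satisfies the premise of (5). The variance of $\int G(\theta_0)\,d\mu$ is therefore $E[(Y-\theta_0(X))^2g_\mu^2(Z)]=0$.

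(ii) Let $\mathcal W_j$ be the set of $g_\mu$ with $\mu$ of total variation at most one and $\|g_\mu\|_\infty\ge1/j$. This set is compact in $C(\mathcal Z)$. Let $O_j$ be the set of densities under which every $g\in\mathcal W_j$ has $E[g(Z)h(X)]\ne0$ for some $h\in\mathbb D$. By compactness, $O_j$ is open.

To see that $O_j$ is dense, start from a strictly positive polynomial density $f=\sum_ia_i(x)b_i(z)$. Such densities are dense. By compactness, there are continuous $\phi_1,\dots,\phi_J$ such that every $g\in\mathcal W_j$ has $\int g\phi_l\,dz\ne0$ for some $l$. Since $\mathbb D$ is infinite dimensional, it contains $h_1,\dots,h_J$ that are orthonormal in $L^2(dx)$ and orthogonal to every $a_i$. For small $\epsilon>0$, normalize $f+\epsilon\sum_lh_l(x)\phi_l(z)$ to a density. Under this density, $E[gh_l]$ is a nonzero multiple of $\int g\phi_l\,dz$, so it lies in $O_j$.

By Baire's theorem, $\bigcap_jO_j$ is a dense $G_\delta$ set, and (5) holds on it. *Q.E.D.*

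Lemmas A.1–A.5 are stated under Assumptions 2.1 and 3.1–3.3.

**LEMMA A.1:** *Let $\mathbb X\in\{\mathbb G_n,\mathbb G,\mathbb G_n^*\}$ and*
$$\operatorname{rem}_\ell(\mathbb X)=\sup_{\|f\|\le1}\|\mathbb X(f)-W\mathbb X_\ell f\|_\infty .$$
*Then $E\|\mathbb X_\ell\|^2\le Ck_\ell$ and $E[\operatorname{rem}_\ell^2(\mathbb X)]\le Ce^{-c\ell}$.*

PROOF: Each process satisfies $E[(\mathbb X[g])^2]\le E[g^2]$. An orthonormal basis $\{f_i\}$ of $\mathbb F$ satisfies $\sum_if_i^2\le Y^2+M^2$ pointwise, by Assumption 2.1(i). Hence, for orthonormal $e_1,\dots,e_p\in L^2(Z)$,

$$E\sum_{i,l}(\mathbb X[f_ie_l])^2\le\sum_lE[(Y^2+M^2)e_l^2]\le Cp. \tag{10}$$

This gives the first claim.

For the second, note that $(W\mathbb X_\ell f)(t)=\mathbb X[f\,\Pi_\ell w(t,\cdot)]$, and write

$$w(t,\cdot)-\Pi_\ell w(t,\cdot)=\sum_{j\ge\ell}(\Pi_{j+1}-\Pi_j)w(t,\cdot).$$

The $j$th term lies in $\mathcal Q_j+\mathcal Q_{j+1}$ and has norm at most $2Me^{-j/M}$. By (10) and the Cauchy–Schwarz inequality, the supremum of its contribution over $t$ and $\|f\|\le1$ has root mean square at most $Cj^{d/2}e^{-j/M}$. Summing over $j$ proves the bound on a countable dense set of $(f,t)$, and continuity extends it. For $\mathbb G$, the same series provides a continuous version. *Q.E.D.*

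**LEMMA A.2:** *Let $k\le n$ and $\chi_\ell=k^{1+b}n^{-1/2}\log^2n+k^{1/2-\beta}$. For each $\mathbb X\in\{\mathbb G_n,\mathbb G_n^*\}$, there is a coupling of $\mathbb X$ with $\mathbb G$ such that*

$$E\sup_{\theta\in\Theta}|(\mathbb X_\ell-\Gamma)\bar\theta|^2\le C\chi_\ell^2 .$$

*For $\mathbb X=\mathbb G_n^*$, the process $\mathbb G$ can be taken independent of the data.*

PROOF: By Assumption 2.1(ii), there are orthonormal $e_1,\dots,e_k\in\mathbb H_0$ whose span is within $Ck^{-\beta}$ of every $\theta\in\Theta$. Let $\xi$ be the centered version of

$$q_\ell(Z)\otimes\big(Y1\{|Y|\le2M\log n\},e_1(X),\dots,e_k(X)\big).$$

It has $k(k+1)$ entries, and $|\xi|\le\zeta=Ck^b\log n$ by Assumption 3.1(iii).

For each of the three processes, $\mathbb X_\ell\bar\theta$ is the sum of two terms. The first is a nonrandom linear function of $\mathbb X[\xi]$, depending on $\theta$, with norm at most $C$. The second is bounded uniformly on $\Theta$ by

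$$\big|\mathbb X[q_\ell Y1\{|Y|>2M\log n\}]\big|+Ck^{-\beta}\|\mathbb X_\ell\| .$$

By Assumption 3.2 and Lemma A.1, this bound has mean square at most $C(k/n+k^{1-2\beta})$. It therefore suffices to couple $\mathbb X[\xi]$ with $\mathbb G[\xi]$, and then to draw the rest of $\mathbb G$ from its conditional law. For $\mathbb G_n$, the coupling is given by (Z).

For $\mathbb G_n^*$, omitting the centering at $P_n\xi$ changes $\mathbb G_n^*[\xi]$ by a term with mean square at most $\zeta^2/n$. The uncentered vector is conditionally $N(0,\hat\Sigma)$, where $\hat\Sigma=P_n[\xi\xi']$. Work on the range of $\Sigma=E[\xi\xi']$, and let $D=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$. Represent the uncentered vector as $\Sigma^{1/2}D^{1/2}N_1$, with $N_1$ standard normal and independent of the data. Set $\mathbb G[\xi]=\Sigma^{1/2}N_1$. Since $D^{1/2}-I=(D-I)(D^{1/2}+I)^{-1}$, the mean square difference is at most

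$$E\|\Sigma^{1/2}(D-I)\|_{HS}^2\le n^{-1}E\big[|\xi|^2|\Sigma^{-1/2}\xi|^2\big]\le\zeta^2k(k+1)/n .$$

This is of the required order. *Q.E.D.*

The next lemma is the central step. Fix $\ell$, a nonempty convex set $\mathcal A$, and nonrandom affine maps $u:\mathcal A\to\mathbb H_0$ and $v:\mathcal A\to C(T)$. For $y\in\mathbf R^k$, define

$$\Phi(y)=\inf_{\mathbf a\in\mathcal A}\big\|W\big(y+\Gamma\bar u(\mathbf a)\big)+v(\mathbf a)\big\|_\infty . \tag{11}$$

This function is convex and continuous. Let $\Phi_-(\eta)$ and $\Phi_+(\eta)$ be its minimum and maximum over $|y|\le\eta$. Given $\eta>0$ and $0<\epsilon\le1/2$, we say that a number $S$ is *bracketed at* $x>0$ if

$$\min\{2x,\ \Phi_-(\eta)-\epsilon x/2\}\le S\le\Phi_+(\eta)+\epsilon x/2 .$$

**LEMMA A.3:** (i) *If $\Delta:\mathcal A\to\mathbf R^k$ is affine, possibly random, and $\sup|\Delta|\le\eta$, then*

$$\Phi_-(\eta)\le\inf_{\mathbf a}\big\|W\big(\Delta(\mathbf a)+\Gamma\bar u(\mathbf a)\big)+v(\mathbf a)\big\|_\infty\le\Phi_+(\eta).$$

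(ii) *Let $y_0$ be a function of $\Gamma$ with $\Phi(y_0)=0$. For each $x>0$, there is an event determined by $\Gamma$, of probability at most $Ck^{1/4}\eta+P(\epsilon|y_0|>\eta)$, outside which every $S$ bracketed at $x$ satisfies*

$$S\ne x\qquad\text{and}\qquad 1\{S\le x\}=1\{\Phi(0)\le x\}.$$

PROOF: (i) The lower bound is immediate. The middle term is the distance from zero to a convex set. It therefore equals

$$\inf_{\mathbf a}\mu\big(W\Delta(\mathbf a)+W\Gamma\bar u(\mathbf a)+v(\mathbf a)\big)$$

for some linear functional $\mu$ of norm at most one. Let $y$ maximize $\mu(Wy)$ over $|y|\le\eta$. Replacing $\Delta(\mathbf a)$ by $y$ cannot decrease this expression, and the result is at most $\Phi(y)$.

(ii) The exceptional event is

$$\{\epsilon|y_0|>\eta\}\cup\{\Phi_-(4\eta)\le x<\Phi_+(4\eta)\}.$$

By (9), the closed convex set $\{y:\Phi(y-N/\sqrt M)\le x\}$ depends only on $\Gamma'$. On the second event, $N/\sqrt M$ is within $4\eta$ of the boundary of this set. Applying (B) conditionally on $\Gamma'$ gives the probability bound.

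Outside the exceptional event there are two cases. Let $|y|\le\eta$.

If $\Phi_+(4\eta)\le x$, write $y=(1-\epsilon)y'+\epsilon y_0$, where $|y'|\le4\eta$. Convexity gives $\Phi(y)\le(1-\epsilon)x$. Hence $S<x$ and $\Phi(0)<x$.

If $\Phi_-(4\eta)>x$, then $x<\Phi((1-\epsilon)y+\epsilon y_0)\le(1-\epsilon)\Phi(y)$. Thus $\Phi(y)>(1+\epsilon)x$, and hence $S>x$ and $\Phi(0)>x$. *Q.E.D.*

**LEMMA A.4:** *There is $C_0$ such that $P(S_n^G\le1/\Lambda_\ell)\le C/k_\ell$ whenever $k_\ell\ge C_0\kappa_n$.*

PROOF: If $S_n^G\le1/\Lambda_\ell$, then by (8) and (9) some $\theta\in\Theta\cap R$ satisfies

$$\big|N/\sqrt M+\Gamma'\bar\theta+\sqrt nE[\bar\theta q_\ell]\big|\le1. \tag{12}$$

Let $j=\lfloor k/4\rfloor$, so that $j\ge\kappa_n$ when $C_0\ge4$. Approximate both $\Upsilon|_{\mathbb D}$ and the inclusion $\mathbb H\to\mathbb H_0$ by operators of rank at most $j$. This shows that the vectors $\Gamma'\bar\theta+\sqrt nE[\bar\theta q_\ell]$, for $\theta\in\Theta\cap R$, lie within

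$$2B\sqrt n\,\sigma_j+Cj^{-\beta}\|\Gamma'\|$$

of an affine subspace. That subspace has dimension at most $k/2$ and depends only on $\Gamma'$.

The first term is at most $2B\sqrt{\kappa_n}\le2B\sqrt{k/C_0}$. Since $E\|\Gamma'\|^2\le Ck$, the second is at most $\frac18\sqrt{k/M}$ except with probability $Cj^{-2\beta}\le C/k$.

The squared distance from $N$ to a fixed affine subspace of dimension at most $k/2$ stochastically dominates a chi-squared variable with $\lceil k/2\rceil$ degrees of freedom. So the distance from $-N/\sqrt M$ to the subspace above is at least $\frac12\sqrt{k/M}$, except with probability $C/k$. For large $C_0$, these bounds contradict (12). *Q.E.D.*

**PROOF OF THEOREM 3.1:** We may assume that $n$ is large. Fix $\tau'$ with $\tau<\tau'<2/(5+4b)$. Let $\ell_0$ be the least integer with $k_{\ell_0}\ge C_0Mn^\tau$. Set $x_0=1/\Lambda_{\ell_0}$ and $\ell=\lceil n^{\tau'/d}\rceil$. Then $\log(1/x_0)=o(\ell)$. Since $\beta>3/4$, we also have $k^{1/4}\chi_\ell\le Cn^{-3c_1}$ for some $c_1\in(0,1/4)$. Put

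$$\eta=k^{-1/4}n^{-2c_1},\qquad \epsilon=n^{-2}.$$

In (11), take $\mathcal A=\Theta\cap R$, $u(\theta)=\theta$, and $v(\theta)=\sqrt nWE[\bar\theta q_\ell]$. For a fixed $\theta_1\in\mathcal A$, let $y_0=-\Gamma\bar\theta_1-\sqrt nE[\bar\theta_1q_\ell]$. Then $\Phi(y_0)=0$ and $E|y_0|^2\le Cn$. The exceptional event in Lemma A.3(ii) thus has probability at most $Cn^{-c}$.

Use the coupling of Lemma A.2. Except with probability $Cn^{-c}$, the affine map $\Delta(\theta)=(\mathbb G_{n,\ell}-\Gamma)\bar\theta$ satisfies $\sup|\Delta|\le\eta$. By Lemma A.1 and (7), except with probability $Cn^{-c}$,

$$\Big|S_n-\inf_\theta\|W(\Delta(\theta)+\Gamma\bar\theta)+v(\theta)\|_\infty\Big|+|S_n^G-\Phi(0)|\le\epsilon x_0/2 .$$

By Lemma A.3(i), both $S_n$ and $S_n^G$ are then bracketed at every $x\ge x_0$. Lemma A.3(ii) gives

$$\sup_{x\ge x_0}\Big\{|P(S_n\le x)-P(S_n^G\le x)|+P(S_n=x)\Big\}\le Cn^{-c}.$$

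Finally, $P(S_n^G\le x_0)\le Cn^{-\tau}$ by Lemma A.4. The last display at $x_0$ then gives $P(S_n\le x_0)\le Cn^{-c}$, which covers all $x<x_0$. *Q.E.D.*

**PROOF OF PROPOSITION 3.1:** Here $\kappa_n\asymp n^{1/(2r+1)}$. By Lemma A.4 and Theorem 3.1, $\log(1/S_n)\le C\kappa_n^{1/d}\log n$ with probability tending to one.

Conversely, choose $\ell$ with $k\asymp\kappa_n/\log n$. By Lemma A.1, the map $h\mapsto P_n[hq_\ell]$ on $\mathbb D$ differs from its population version by $O_p(\sqrt{k/n})=o_p(k^{-r})$ in operator norm. Also $|P_n[\bar\theta_0q_\ell]|=O_p(\sqrt{k/n})$. So, with probability tending to one, there is $h\in\mathbb D$ with $\|h\|_s=o_p(1)$ and $P_n[(Y-\theta_0-h)q_\ell]=0$. Then $\theta_0+h\in\Theta\cap R$, and (7) gives

$$S_n\le C\operatorname{rem}_\ell(\mathbb G_n)+C\sqrt ne^{-\ell/M}.$$

Hence $\log(1/S_n)\ge c(\kappa_n/\log n)^{1/d}$ with probability tending to one. *Q.E.D.*

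**LEMMA A.5:** (i) $P(\Theta_0\cap R\subseteq\hat\Theta)\to1$.

(ii) *Let $m\le n$ be a power of two. Except with probability $C/\log^2(m+L_n)+Ck_m^{1+2b}/n$,*

$$\sup_{u\in\hat\Theta}\sqrt n\,\big\|\Pi_mE[Y-u(X)\mid Z]\big\|_{L^2}\le C\sqrt{k_m}\log(m+L_n).$$

PROOF: (i) For $u\in\Theta_0$, the residual $\bar u$ equals $\bar u-E[\bar u\mid Z]$. Expand it in a basis of $\mathbb F$ and condition on the instruments. Since $\operatorname{tr}\mathbf P_\ell\le k_\ell$, this gives

$$E\sup_{u\in\Theta_0}\big|\mathbf P_\ell(Y_i-u(X_i))_{i\le n}\big|^2\le Ck_\ell .$$

By Markov's inequality, the failure probability is at most $C\sum_{i\ge0}\log^{-2}(2^i+L_n)\to0$.

(ii) We have $E\|P_n[q_mq_m']-I\|_{HS}^2\le Ck_m^{1+2b}/n$. When $\|P_n[q_mq_m']\|\le2$, every $u\in\hat\Theta$ satisfies $|\sqrt nP_n[\bar uq_m]|\le\sqrt{2k_m}\log(m+L_n)$. Subtract $\mathbb G_{n,m}\bar u$, and apply Lemma A.1 and Markov's inequality. *Q.E.D.*

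**PROOF OF THEOREM 3.2(i):** Apply Lemmas A.1 and A.2 with $\ell=\lceil\log n\rceil$. For $\mathbb X=\mathbb G_n$ or $\mathbb G_n^*$, they give a coupling with

$$\sup_{\theta\in\Theta}\|\mathbb X(\bar\theta)-G(\theta)\|_\infty=o_p(1).$$

In the second case $G$ is independent of the data. Lemma A.1 with $\ell=1$ also gives $\sup_{\|f\|\le1}\|\mathbb X(f)\|_\infty=O_p(1)$. It suffices to show that, under these couplings, $S_n$ and $S_n^*$ equal $S_\infty+o_p(1)$.

*Lower bound.* A minimizer $\hat\theta$ of (3) satisfies $\|A(\hat\theta-\theta_0)\|_\infty=o_p(1)$. By Lemma A.5(ii) with $m$ fixed and arbitrarily large, and by (7), the same holds uniformly over $\hat\Theta$. Compactness and the Bierens property imply that $\hat\theta$ and all points of $\hat\Theta$ lie within $\|\cdot\|_0$-distance $o_p(1)$ of $\Theta_0\cap R$. Now $\sqrt nA(\hat\theta-\theta_0)\in V$. In (6), $\sqrt n\hat Ah$ is within $O_p(\psi(L_n))=o_p(1)$ of $\sqrt nAh\in V$. Both statistics are therefore at least $S_\infty-o_p(1)$.

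*Upper bound.* By convexity, the solutions of norm less than $B$ are dense in $\Theta_0\cap R$. So $S_\infty=\inf_j\|G(u_j)-Ah_j\|_\infty$ for a fixed sequence of such solutions $u_j$ and of elements $h_j\in\mathbb D$. Fix $j$. For large $n$, the function $u_j+h_j/\sqrt n$ is feasible in (3). With probability tending to one, the pair $(u_j,h_j/\sqrt n)$ belongs to $\hat\Theta\times\mathbb D$ and satisfies the last two constraints in (6) for all $x\ge1/\log n$. Both statistics are therefore at most $\min_{j\le J}\|G(u_j)-Ah_j\|_\infty+o_p(1)$. Let $J\to\infty$.

*Atoms.* Fix $x>0$. In (11), let $\mathcal A=(\Theta_0\cap R)\times V$, with $u$ and $-v$ the two coordinates. Take $y_0=-\Gamma\bar\theta_0$, $\eta=1/k$, and $\epsilon=e^{-\sqrt\ell}$. By Lemma A.1, $S_\infty$ is bracketed at $x$ with probability tending to one as $\ell\to\infty$. Lemma A.3(ii) gives $P(S_\infty=x)=0$. *Q.E.D.*

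**PROOF OF THEOREM 3.2(ii):** Take $\theta_0$ to be the element of $\Theta_0\cap R$ with least norm. Then $\theta_0\perp\mathcal N$ and $\rho^2\equiv B^2-\|\theta_0\|_s^2>0$. Throughout, $n$ is large.

Let $S_n^*(x)$ be the minimum of $\|G_n^*(u)-\sqrt n\hat Ah\|_\infty$ over $\hat\Theta\times\mathbb D$, subject to the last two constraints in (6). Since $\delta_n$ is continuous and nondecreasing, compactness shows that $S_n^*\le x$ if and only if $S_n^*(x)\le x$.

*Step 1: Windows.* Let $\ell_0$ be the least integer with $k_{\ell_0}\ge C_0\kappa_n$, and let $\bar L=\log\Lambda_{\ell_0}$. Then $\ell_0^d\asymp\kappa_n$, and $\kappa_n\ge(\log n)^c$ by Assumption 3.4. Lemma A.4 and Theorem 3.1 give $P(S_n\le e^{-\bar L})\to0$. Also $S_n=O_p(1)$. By monotonicity, it suffices to compare the two distribution functions on $[e^{-\bar L},\log n]$.

Cover this interval by windows $J_L$, indexed by $L\in\{L_n,2L_n,4L_n,\dots\}$ with $L\le\bar L$:

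$$J_{L_n}=[e^{-2L_n},\log n],\qquad J_L=[e^{-2L},e^{-L}]\quad(L>L_n).$$

On $J_L$ we have $\psi(2L)\le\delta_n(x)\le\psi(L)$. Fix $L$. Let $m$ be the largest power of two not exceeding $L/\log^2L$, and put

$$\ell=\lceil L\log L\rceil,\qquad\delta=\psi(2L),\qquad\epsilon=e^{-L},\qquad\eta=\psi(L)\sqrt k\log^2L .$$

Then

$$k^{1/4}\eta\asymp e^{-\sqrt{\log L}}(\log L)^{2+3d/4}\le C/\log^2L .$$

Moreover, $k\le C\kappa_n(\log n)^{2d}$. By Assumption 3.3, $k^{1/4}\chi_\ell\le Ck^{-c}$, and so $\chi_\ell/\eta\le CL^{-c}$.

We treat $S_n$ and $S_n^*$ separately, using the coupling of Lemma A.2 for $\mathbb X=\mathbb G_n$ and $\mathbb X=\mathbb G_n^*$ respectively. Let $\mathcal E$ be the event on which all of the following hold:

- $\|\mathbb G_{n,\ell}\|$ and $\|\mathbb X_\ell\|$ are at most $\sqrt k\log L$;
- $\operatorname{rem}_\ell(\mathbb G_n)$ and $\operatorname{rem}_\ell(\mathbb X)$ are at most $e^{-4L}$;
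- $\sup_{\theta\in\Theta}|(\mathbb X_\ell-\Gamma)\bar\theta|\le\eta/2$;
- the bound in Lemma A.5(ii) holds for $m$.

By Lemmas A.1, A.2, and A.5, $P(\mathcal E^c)\le C/\log^2L$. In Steps 2–4 we work on $\mathcal E$ and fix $x\in J_L$. For the bootstrap we also assume $\Theta_0\cap R\subseteq\hat\Theta$.

Replace the objective functions of $S_n$ and $S_n^*(x)$, respectively, by

$$\|W\mathbb G_{n,\ell}\bar\theta-\sqrt nA(\theta-\theta_0)\|_\infty,\qquad \big\|W\big(\mathbb G_{n,\ell}^*\bar u+\mathbb G_{n,\ell}(0,h)\big)-\sqrt nAh\big\|_\infty . \tag{13}$$

This changes them by at most $Ce^{-4L}\le\epsilon x/2$. Write $\tilde S$ for the minimum of either objective in (13) over its feasible set.

*Step 2: The identified directions are small.* We claim that $[h]\le\delta$ whenever $h\in\mathcal N^\perp$ satisfies

$$\|h\|_s\le2B\quad\text{and}\quad\|Wy-\sqrt nAh\|_\infty\le3x\ \text{ for some }|y|\le C\sqrt k\log L .$$

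Apply (8) at degree $m$ to the function $y'q_\ell-\sqrt n\Upsilon h$. This gives

$$\sqrt n\|\Pi_m\Upsilon h\|_{L^2}\le3x\Lambda_m+|y| .$$

We have $\Lambda_m\le e^L$. Since $m=o(\ell_0)$, we also have $k_m<\kappa_n$, and so $\sqrt n\sigma_{k_m}>\sqrt{k_m}$. If $L>L_n$, then $x\Lambda_m\le1$. If $L=L_n$, then $x\Lambda_m\le\log^2n$, while $\sqrt n\sigma_{k_m}\ge n^{1/4}$ by Assumption 3.4. In both cases,

$$\|\Pi_m\Upsilon h\|_{L^2}/\sigma_{k_m}\le(\log L)^C .$$

Assumption 3.4 now gives $[h]\le(\log L)^CL^{-\gamma d}\le\delta$, because $\gamma>3/4$.

The same conclusion holds for the $\mathcal N^\perp$-component $g$ of $u-\theta_0$, for any $u\in\hat\Theta$. Indeed, the last condition defining $\mathcal E$ gives $\|\Pi_m\Upsilon g\|_{L^2}/\sigma_{k_m}\le C\log L$.

*Step 3: Upper bounds.* In (11), take

$$\mathcal A=\{(\nu,h)\in\mathcal N\times\mathcal N^\perp:\|\nu\|_s^2+\|h\|_s^2\le\rho^2,\ [h]\le\delta\},$$

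with $u(\nu,h)=\theta_0+\nu$ and $v(\nu,h)=-\sqrt nAh$. Let $\lambda=1-2\delta/\rho^2$, which lies in $[1/2,1]$. We show that $\tilde S\le\Phi_+(\eta)$. Let $(\nu,h)\in\mathcal A$.

In the sample problem, $\theta=\theta_0+\lambda(\nu+h)$ is feasible, because $\|\theta\|_s^2\le\|\theta_0\|_s^2+2\delta+\lambda\rho^2=B^2$. Its objective value is $\lambda$ times

$$\big\|W\big(\Delta(\nu,h)+\Gamma(1,\theta_0+\nu)\big)-\sqrt nAh\big\|_\infty, \tag{14}$$

where

$$\Delta(\nu,h)=(\mathbb G_{n,\ell}-\Gamma)(1,\theta_0+\nu)+(\lambda^{-1}-1)\mathbb G_{n,\ell}\bar\theta_0+\mathbb G_{n,\ell}(0,h).$$

In the bootstrap problem, the pair $(\theta_0+\nu,h)$ is feasible. Its objective value is (14) with

$$\Delta(\nu,h)=(\mathbb G_{n,\ell}^*-\Gamma)(1,\theta_0+\nu)+\mathbb G_{n,\ell}(0,h).$$

In both cases $\Delta$ is affine, and $|\Delta|\le\eta/2+C\delta\sqrt k\log L\le\eta$. Lemma A.3(i) gives $\tilde S\le\Phi_+(\eta)$.

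*Step 4: Lower bounds.* Suppose that $\tilde S\le3x$. We show that $\tilde S\ge\Phi_-(\eta)$.

In the sample problem, write a minimizer as $\theta_0+\nu+h$, with $\nu\in\mathcal N$ and $h\in\mathcal N^\perp$. Put $y_1=\mathbb G_{n,\ell}(0,h)$.

In the bootstrap problem, write a minimizer as $(\theta_0+\nu+g,\ h')$, with $\nu\in\mathcal N$ and $g\in\mathcal N^\perp$. Let $h$ be the $\mathcal N^\perp$-component of $h'$, so that $Ah'=Ah$. Put $y_1=\mathbb G_{n,\ell}^*(0,g)+\mathbb G_{n,\ell}(0,h')$.

In both cases,

$$\tilde S=\|Wy-\sqrt nAh\|_\infty,\qquad y=\mathbb X_\ell(1,\theta_0+\nu)+y_1 .$$

Step 2 gives $[h]\le\delta$ and, in the bootstrap problem, $[g]\le\delta$. Together with $\|h'\|_0\le\psi(L)$, this yields $|y_1|\le2\psi(L)\sqrt k\log L$. Expanding the norm constraint of either problem gives $\|\nu\|_s^2+\|h\|_s^2\le\rho^2+2\delta$. Hence $(\lambda\nu,\lambda h)\in\mathcal A$. Finally, the vector

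$$\lambda y-\Gamma(1,\theta_0+\lambda\nu)=(\mathbb X_\ell-\Gamma)(1,\theta_0+\lambda\nu)-(1-\lambda)\mathbb X_\ell\bar\theta_0+\lambda y_1$$

has norm at most $\eta$. Therefore $\tilde S\ge\lambda\tilde S\ge\Phi_-(\eta)$.

*Step 5: Conclusion.* By Steps 1, 3, and 4, $S_n$ and $S_n^*(x)$ are bracketed at every $x\in J_L$ on their respective events. Apply Lemma A.3(ii) with $y_0=-\Gamma\bar\theta_0$. Its exceptional event has probability at most $C/\log^2L$. Thus

$$\sup_{x\in J_L}|P(S_n\le x)-P(\Phi(0)\le x)|\le C/\log^2L .$$

In the bootstrap coupling, $\Gamma$ is independent of the data, so Lemma A.3(ii) applies conditionally. On the event $\{\Theta_0\cap R\subseteq\hat\Theta\}$,

$$\sup_{x\in J_L}|P^*(S_n^*\le x)-P(\Phi(0)\le x)|\le C/\log^2L+P(\mathcal E^c\mid\text{data}).$$

The right side has expectation at most $C/\log^2L$. The sum of these bounds over all windows is at most $C/\log L_n$, which tends to zero. Lemma A.5(i) completes the proof. *Q.E.D.*

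**PROOF OF COROLLARY 3.1:** (i) By Lemma A.5(i), $\hat\Theta$ is nonempty with probability tending to one. For each small $\epsilon>0$, there are nonrandom $x_n^-$ and $x_n^+$ such that

$$P(I_n\le x_n^\pm)\to1-\alpha\pm\epsilon,\qquad P^*(I_n^*\le x_n^\pm)\xrightarrow{p}1-\alpha\pm\epsilon .$$

If $P(I_\infty=0)<1-\alpha$, this follows from Theorem 3.2(i), with fixed positive points. Under Assumption 3.4, it follows from Theorem 3.2(ii) and the bound on atoms in Theorem 3.1.

With probability tending to one, both $\hat c_{1-\alpha}$ and the exact quantile lie in $(x_n^-,x_n^+]$. So the rejection probability is within $\epsilon+o(1)$ of $\alpha$, and the two tests differ with probability at most $2\epsilon+o(1)$. Let $\epsilon\downarrow0$.

(ii) By compactness, $\|E[\bar\theta w]\|_\infty$ is bounded away from zero on $\Theta\cap R$. By (7), so is $\|\Pi_mE[Y-\theta(X)\mid Z]\|_{L^2}$, for a sufficiently large fixed power of two $m$. Lemma A.5(ii) then shows that $\hat\Theta$ is empty with probability tending to one. *Q.E.D.*

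**VERIFICATION OF EXAMPLE 3.1:** (a) The space $\mathcal Q_\ell$ consists of the polynomials of degree at most $\ell$ in each of the variables $u_i=\ell(e^{z_i/\ell}-1)$. Each $u_i$ ranges over an interval $[0,\bar u]$ with $1\le\bar u<2$, and $du_i/dz_i\in[1,e]$.

For $\ell\ge8$, the function $e^{t'z}=\prod_i(1+u_i/\ell)^{\ell t_i}$ is analytic and uniformly bounded on the complex polydisc $|u_i|\le4$. Its Taylor polynomial has uniform error at most $C2^{-\ell}$. This gives (i).

By Markov's inequality for polynomials, $|q|\ge\|q\|_\infty/2$ on a cube of side $c\ell^{-2}$. This cube has probability at least $c\ell^{-2d(1+p)}$, which gives (iii).

The absolute values of the coefficients of $q$ in the variables $u$ sum to at most $C^\ell\|q\|_\infty$. Each monomial in $u$ is a combination of the functions $e^{j'z/\ell}$ with total mass at most $(2\ell)^{d\ell}$. With (iii), this gives (ii).

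(b) Truncating the exponential series gives (i). The Cauchy–Schwarz inequality in the Fourier basis gives (iii). For $(t_{1i},t_{2i})=(\cos2\pi a_i,\sin2\pi a_i)$, the weight equals $\prod_i\exp\{\cos2\pi(z_i-a_i)\}$. The $j$th Fourier coefficient of each factor is at least $2^{-|j|}/|j|!$. Dividing the Fourier coefficients of $q$ by those of the product yields a density in $a$ that represents $q$, and this gives (ii). *Q.E.D.*

**VERIFICATION OF EXAMPLE 3.2:** The instrument is uniform. If $Z=X+U$, then $\Upsilon$ maps frequency $j$ of $X$ to $\varphi_j$ times frequency $j$ of $Z$. If $Z=2X+U$, it does the same to frequency $2j$ and annihilates the odd frequencies. We can therefore take $\sigma_j=Cj^{-s-a}$ in the mild case and $\sigma_j=Ce^{-c'j^a}$, for some $c'>0$, in the severe case. Assumption 3.3 holds because $s>5/4$.

Suppose first that $R=\mathbb H$, and let $\|\cdot\|_{s-\gamma}$ be the Sobolev norm of order $s-\gamma$. The smoothness of $\theta_0$ gives $[h]\le C\|h\|_{s-\gamma}$. Split $h\in\mathcal N^\perp$ at frequency $\epsilon\ell$, for a small fixed $\epsilon>0$. This gives

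$$\|h\|_{s-\gamma}\le C\ell^{-\gamma}\|h\|_s+C\ell^{s-\gamma}\|\Pi_\ell\Upsilon h\|_{L^2}\Big/\min_{|j|\le\epsilon\ell}|\varphi_j| .$$

In both cases, $\ell^s/\min_{|j|\le\epsilon\ell}|\varphi_j|\le C/\sigma_{k_\ell}$ when $\epsilon$ is small. This proves Assumption 3.4.

For the point restriction, write $h\in\mathcal N^\perp$ as $h_1+h_2$, with $h_2\in\ker\Upsilon$ and $h_1\perp\ker\Upsilon$. Then $h_2$ is orthogonal to $\mathcal N$, which has codimension at most one in $\ker\Upsilon$. Since $h(x_0)=0$, it follows that $h_2$ is $h_1(x_0)$ times a fixed function. As $s-\gamma>1/2$, we obtain $[h]\le C\|h_1\|_{s-\gamma}$, and the preceding bound applies to $h_1$.

Finally, $\mathbb D$ is dense in $L^2(X)$ and no $\varphi_j$ vanishes, so (5) holds. In the mild case with $R=\mathbb H$, the singular values of $\Pi_\ell\Upsilon$ are of order $(1+|j|)^{-s-a}$ for $|j|\le\ell$, as Proposition 3.1 requires. *Q.E.D.*

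**PROOF OF PROPOSITION 3.2:** In the notation of Santos (2012), take $m=m_0=1$, $\Theta_n=\Theta$, and $T_n=T$. Impose the linear restriction $\theta(0)=\theta(1)$, $\theta'(0)=\theta'(1)$. Let the basis consist of $x$ and $x^2$ followed by the trigonometric system. Put

$$\ell=\lceil n^{1/4}\rceil,\qquad b_n=2\ell+3,\qquad B_n=n^{1/5},\qquad\lambda_n=\sqrt n .$$

Then $b_nB_n^2\xi_n^2\log n=O(n^{9/10}\log n)$, so his Assumption 3.5 holds. His Assumption 3.4 holds by his Example 3.1, and the remaining assumptions are immediate. By Proposition 3.1 with $r=2$, we have $I_n=\exp(-n^{1/5+o_p(1)})$.

Let $\hat\theta$ minimize (3), and let $P_n^\circ$ be the empirical measure of a resample. Evaluating his bootstrap statistic (his equation (59)) at $\hat\theta$ bounds it by

$$\big\|\sqrt n(P_n^\circ-P_n)[(Y-\hat\theta)w]-P_n[(q_\ell'h)w]\big\|_\infty^2+\lambda_nI_n/n$$

for every $h$ with $|h|\le B_n$. Choose

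$$h=(P_n[q_\ell q_\ell'])^{-1}\sqrt n(P_n^\circ-P_n)[(Y-\hat\theta)q_\ell].$$

Then $|h|=O_p(n^{1/8})=o_p(B_n)$. The expression inside the norm is the integral of $w$ against a signed measure that annihilates $\mathcal Q_\ell$ and has total variation $O_p(\sqrt n)$. The weights are uniformly within $Ce^{-\ell}$ of $\mathcal Q_\ell$. The bootstrap statistic is therefore at most

$$O_p(n)e^{-2\ell}+I_n/\sqrt n=o_p(I_n).$$

Each of its conditional quantiles is thus below $I_n$ with probability tending to one. *Q.E.D.*

**PROOF OF PROPOSITION 3.3:** Suppose such estimators exist. We may assume that they take values in $[0,1]$. For $f\in\mathbf D$, let

$$e_n(f)=E_f\sup_x|\hat F_n(x)-P_f(I_n\le x)| .$$

Each $e_n$ is continuous on the complete metric space $(\mathbf D,\|\cdot\|_\infty)$, and $e_n\to0$ pointwise. By Baire's theorem, there is a nonempty open set $O$ on which $e_n\le1/4$ for all large $n$. By Fejér's theorem and mixing with the uniform density, $O$ contains a strictly positive trigonometric polynomial $f_0$.

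Under $f_0$, the operator $\Upsilon$ has finite rank, so $\kappa_n$ can be taken bounded. Lemma A.4 and Theorem 3.1 give $x>0$ such that $\limsup_nP_{f_0}(S_n\le x)\le1/8$.

By Lemma A.1, we can fix $\ell$ such that, for all $n$ and all $f\in\mathbf D$,

$$\sup_{\theta\in\Theta}\|\mathbb G_n(\bar\theta)-W\mathbb G_{n,\ell}\bar\theta\|_\infty\le x$$

with probability at least $15/16$. Let $\mathbf h=(h_1,\dots,h_k)'$ be orthonormal trigonometric functions with frequencies above the degree of $f_0$. Define

$$f_n=f_0+Kn^{-1/2}\sum_{i=1}^kh_i\otimes q_{\ell,i}.$$

For fixed $K$, we have $f_n\in O$ for large $n$, and the sample laws under $f_n$ are contiguous to those under $f_0$.

Under $f_n$, we have $\Upsilon h_i=Kn^{-1/2}q_{\ell,i}$. Hence

$$\sqrt nP_n[q_\ell\mathbf h']=KI+O_p(1),\qquad \sqrt nP_n[q_\ell Y]=O_p(1),$$

with bounds that do not depend on $K$. Choose $K$ large. Then, with probability at least $15/16$, some $\theta\in\Theta$ in the span of $\mathbf h$ solves $P_n[(Y-\theta)q_\ell]=0$. Since $\Upsilon\theta\in\mathcal Q_\ell$, we have $E[\bar\theta w]=WE[\bar\theta q_\ell]$. The objective (3) at $\theta$ therefore equals $\|\mathbb G_n(\bar\theta)-W\mathbb G_{n,\ell}\bar\theta\|_\infty$. It follows that $P_{f_n}(S_n\le x)\ge7/8$.

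By contiguity, however, $\hat F_n(x^2)\le1/8+o_p(1)$ under $f_n$. Thus $\liminf_ne_n(f_n)\ge3/4$, a contradiction. *Q.E.D.*
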